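# Selling $n$ Items to a Unit-Demand Buyer: Uniform Pricing Can Be Optimal for Any Prescribed Set of $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When is one common price the revenue-maximizing way to sell $n$ independently valued items to a unit-demand buyer? Hashimoto, Kuwahara, and Nonaka (2025) show that it is optimal for every $n$ if the value distributions are powers $F^{\alpha_j}$ of a scale-monotone $F$. They also show that it is optimal from some $n$ onward if values are i.i.d. uniform on $[c,c+1]$. We study how far these results extend. First, we prove a partial converse for bounded values with a positive, continuously differentiable density. If uniform pricing is optimal for all $n$ and all exponents, then $F$ is scale-monotone on the range of optimal prices. It is optimal for all truncations of $F$ as well if and only if $F$ is scale-monotone. Second, we show that without scale monotonicity the dependence on $n$ is arbitrary. For every set $S\subseteq\{2,3,\dots\}$ there is a regular distribution on $[0,1]$, with density uniformly as close to $1$ as desired, such that uniform pricing is optimal for $n\ge2$ i.i.d. items if and only if $n\in S$. Optimality is exact and is taken over all randomized mechanisms.

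## 1 Introduction

A posted price is the optimal way to sell one item to one buyer (Myerson, 1981). With several substitutes, lotteries may do better (Thanassoulis, 2004), and exact solutions for an arbitrary number of items are scarce. Hashimoto, Kuwahara, and Nonaka (2025), henceforth HKN, obtain two such solutions. They compute optimal mechanisms for two and three items, conjecture the general pattern, and then prove it. (We refer to the revised version of their paper, which introduces scale monotonicity.)

Their first theorem concerns independent values with CDFs $F^{\alpha_1},\dots,F^{\alpha_n}$. If $F$ is *scale-monotone*, meaning that $F(\omega x)/F(x)$ is non-increasing in $x$ for each $\omega<1$, then uniform pricing is optimal for all $n$ and $\alpha$. Their second theorem concerns i.i.d. values uniform on $[c,c+1]$. Uniform pricing is then optimal exactly when $c\le c_n^*$, where $c_n^*$ increases to infinity.

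In both families, once uniform pricing is optimal, it stays optimal as items are added. This raises two questions. How much can scale monotonicity be weakened? Without it, does optimality for some numbers of items imply anything about other numbers of items?

### 1.1 Our results

Throughout, $F$ has bounded support $[\underline v,\overline v]$ and a density $f$ that is positive and continuously differentiable in the interior. Scale monotonicity then says that the elasticity $e(x)=xf(x)/F(x)$ is non-decreasing. Call $F$ *universal* if uniform pricing is optimal for all $n$ and $\alpha$. Let $p_0$ be the infimum, over all $n$ and $\alpha$, of the revenue-maximizing uniform prices.

**Theorem 1.** *If $F$ is universal, then $\underline v=0$ and $e$ is non-decreasing on $(p_0,\overline v)$. Conversely, $F$ is universal if $e(x)\le e(y)$ whenever $x\le y$ and $y>p_0$.*

So the hypothesis of HKN can be relaxed below $p_0$, and nowhere else. It also follows that scale monotonicity is the weakest sufficient condition that is preserved by truncation from above.

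Our main result answers the second question.

**Theorem 2.** *For every $S\subseteq\{2,3,\dots\}$ and $\varepsilon>0$, there is a regular distribution on $[0,1]$ with a Lipschitz density $f$, $|f-1|\le\varepsilon$, such that for $n\ge2$ i.i.d. items,*
$$\text{uniform pricing is optimal}\iff n\in S.$$

For example, uniform pricing may be optimal exactly when the number of items is prime. Theorem 3 extends this to non-identical items. For each integer value of $\sum_j\alpha_j$, we can freely prescribe the largest number of items for which uniform pricing is optimal.

The construction places a small dip in $e$ at the optimal price for each $n\notin S$. One added lottery then raises revenue for that $n$. The harder part is to prove that no mechanism can profit from any of the dips when $n\in S$.

### 1.2 Related work

HKN derive their first theorem from Haghpanah and Hartline (2021), who show that pure bundling is optimal when relative values are stochastically non-decreasing in the value of the grand bundle. HKN show that in their model this condition amounts to scale monotonicity. It therefore does not apply to our examples once they have a dip. Haghpanah and Hartline also give partial converses. The one in Haghpanah and Hartline (2014, Theorem 5) treats perfectly correlated values and chooses the distribution of the highest value freely. Theorem 1 keeps $F$ fixed and values independent.

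Thanassoulis (2004) gives conditions under which lotteries beat prices for substitutes, and Pavlov (2011a) solves the two-item uniform case. Our improving lottery exploits a local failure of the hazard condition of McAfee and McMillan (1988); see also Pavlov (2011b). In the duality framework of Daskalakis, Deckelbaum, and Tzamos (2017) and Kash and Frongillo (2016), such a failure is a positive interior part of the transformed measure.

Our optimality proofs use integration along paths of types, an idea we take from Armstrong (1996) and Haghpanah and Hartline (2014). We add an estimate that compares different paths, with constants independent of $n$.

Among recent papers, Lahr, Niemeyer, and Pycia (2026) study the complexity of optimal menus for generic distributions. Tokarski (2026) gives conditions under which optimality of a simple menu survives perturbations in a model without transfers. To our knowledge, no earlier work determines which sets of $n$ can arise from a single distribution.

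## 2 Model

A seller has $n\ge1$ items and faces one buyer who can consume at most one. The base CDF $F$ is continuous on $[\underline v,\overline v]\subset[0,\infty)$, with $F(\underline v)=0$. Its density $f$ is positive and continuously differentiable on $(\underline v,\overline v)$. The values $x_1,\dots,x_n$ are independent, and $x_j$ has CDF $F^{\alpha_j}$ with $\alpha_j>0$. The *total weight* is $A=\sum_j\alpha_j$. Thus $n$ i.i.d. draws from $F$ have $A=n$.

The highest value $M=\max(x)$ has CDF $G=F^A$, and we write $\bar G=1-G$. In terms of $e(x)=xf(x)/F(x)$, the densities of $x_j$ and $M$ are
$$f_j(x)=\frac{\alpha_je(x)F(x)^{\alpha_j}}{x},\qquad g(m)=\frac{Ae(m)G(m)}{m}.\tag{1}$$
Given $M=m$, item $i$ is the highest with probability $\alpha_i/A$. The other values are then independent, with CDFs $(F(\cdot)/F(m))^{\alpha_j}$. Since
$$x\frac{d}{dx}\ln\frac{F(\omega x)}{F(x)}=e(\omega x)-e(x),$$
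$F$ is scale-monotone if and only if $e$ is non-decreasing. We call $F$ *regular* if $x-(1-F(x))/f(x)$ is increasing.

A mechanism consists of measurable allocation probabilities $q(x)\ge0$, with $\sum_jq_j(x)\le1$, and payments $\pi(x)$. The buyer's utility is $u(x)=q(x)\cdot x-\pi(x)$. We require

- *individual rationality:* $u(x)\ge0$ for all $x$;
- *incentive compatibility:* $u(x')\ge u(x)+q(x)\cdot(x'-x)$ for all $x,x'$.

**Lemma 1** (cf. Rochet, 1985). *The function $u$ is convex, non-decreasing and Lipschitz. Along any locally Lipschitz curve $x(t)$, we have $\frac{d}{dt}u(x(t))=q(x(t))\cdot x'(t)$ for almost every $t$.*

*Proof.* The first claim is immediate from incentive compatibility. For the second, the function $s\mapsto u(x(s))-q(x(t))\cdot x(s)$ is minimized at $s=t$. ∎

We measure the inefficiency of a mechanism by
$$\ell(x)=\max(x)-q(x)\cdot x\ \ge\ \sum_jq_j(x)\big(\max(x)-x_j\big)\ \ge\ 0.\tag{2}$$

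*Uniform pricing* offers every item at one price $p$. It gives utility $u^*(x)=(\max(x)-p)_+$ and revenue $R_A(p)=p\bar G(p)$. A maximizer of $R_A$ is a *best price*, and every best price is below $\overline v$. An interior best price satisfies
$$pg(p)=\bar G(p),\quad\text{that is,}\quad e(p)=\theta_A(F(p)),\quad\text{where }\theta_A(s)=\frac{s^{-A}-1}{A}.\tag{3}$$
For $U[0,1]$ the solution is $p_A=(1+A)^{-1/A}$, which increases strictly from $\exp(-1)$ to $1$ as $A$ runs over $(0,\infty)$. We say that uniform pricing is *optimal* if no mechanism earns more than $\max_pR_A(p)$.

## 3 Results for general distributions

We begin with two ways to beat a uniform price.

**Proposition 1.** *Let $p\in(\underline v,\overline v)$ and suppose that*
$$n\,\frac{pe'(p)}{e(p)}+Ae(p)+1<0.\tag{4}$$
*Then adding one lottery to uniform pricing at $p$ strictly increases revenue.*

*Proof.* Add a lottery that delivers each item with probability $1/(2n)$ and costs $(p-\delta)/2$. Let $\bar x$ be the average of the values. The new utility is $u^*+v$, where
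$$v(x)=\Big(\tfrac12(\bar x-p+\delta)-u^*(x)\Big)_+ .$$
If $v(x)>0$, then $\bar x>p-\delta$ and $\max(x)<p+\delta$. So $v$ is supported within sup-distance $2n\delta$ of $(p,\dots,p)$, and it is positive at that point.

Let $h=\prod_jf_j$ be the joint density. For small $\delta$, integration by parts and (1) give the change in revenue as
$$\int(x\cdot\nabla v-v)h=-\int v\,\big((n+1)h+x\cdot\nabla h\big)=-\int vh\Big[1+\sum_j\Big(\frac{x_je'(x_j)}{e(x_j)}+\alpha_je(x_j)\Big)\Big].$$
By (4) and continuity, the bracket is negative on the support of $v$. ∎

Best prices depend on $\alpha$ only through $A$, whereas (4) multiplies the slope of $e$ by $n$. Splitting a fixed total weight among many items therefore exposes any negative slope at a best price.

This argument alone says nothing about an interval that the best price jumps over as $A$ varies. The next result handles jumps.

**Proposition 2.** *If $n=2$ and there are two distinct interior best prices, then uniform pricing is not optimal.*

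Recall that $p_0$ is the infimum of all best prices over $A>0$.

**Theorem 1.**

1. *If $F$ is universal, then $\underline v=0$ and $e$ is non-decreasing on $(p_0,\overline v)$.*
2. *If $e(x)\le e(y)$ for all interior $x\le y$ with $y>p_0$, then $F$ is universal.*

The proofs of Proposition 2 and Theorem 1 are in Appendix 7.1.

The hypothesis of part 2 is strictly weaker than scale monotonicity. On $[0,1]$, take $e=1$ above $\exp(-1)$, and let $e$ oscillate within $[\frac12,1]$ below that point. Then $F(x)\ge x$, with equality above $\exp(-1)$. The best prices are therefore the $p_A$, so $p_0=\exp(-1)$ and part 2 applies. This freedom disappears when truncations are included.

**Corollary 1.** *$F$ is scale-monotone if and only if, for every $t\in(\underline v,\overline v]$, the CDF $F/F(t)$ on $[\underline v,t]$ is universal.*

*Proof.* Truncation does not change $e$, so "only if" follows from part 2. Conversely, part 1 gives $e'\ge0$ on an interval with right endpoint $t$. Hence $e'(t)\ge0$ at every interior $t$. ∎

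HKN list beta distributions among their examples. This requires a restriction on the parameters.

**Corollary 2.** *Let $f(x)\propto x^{\mu-1}(1-x)^{\nu-1}$ on $[0,1]$, with $\mu,\nu>0$. If $\nu\le1$, then $F$ is scale-monotone and universal. If $\nu>1$, then uniform pricing is not optimal for $n$ i.i.d. items once $n$ is large.*

*Proof.* We have
$$\frac1{e(x)}=\int_0^1t^{\mu-1}\Big(\frac{1-xt}{1-x}\Big)^{\nu-1}dt,$$
which is non-increasing in $x$ when $\nu\le1$. For i.i.d. items, the left side of (4) equals $n+1+npf'(p)/f(p)$. Best prices tend to $1$ as $n\to\infty$, and $pf'(p)/f(p)\to-\infty$ there when $\nu>1$. ∎

## 4 Results for nearly uniform distributions

### 4.1 Every pattern of optimality occurs

Two items with weights $\alpha_1$ and $\alpha_2$ can imitate one item with weight $\alpha_1+\alpha_2$, because the seller can let the buyer choose between them. This observation appears in the first version of HKN.

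It implies that if uniform pricing is optimal for all divisions of $A$ among $n+1$ items, then it is optimal for all divisions among $n$ items. So for each $A$, the numbers $n$ with this property form an initial segment of $\mathbb N=\{1,2,\dots\}$. For integer $A$, these segments can be chosen freely.

**Theorem 3.** *Let $\kappa:\mathbb N\to\mathbb N\cup\{\infty\}$ be any function, and let $\varepsilon>0$. There is a CDF $F$ on $[0,1]$ whose density is continuous on $[0,1]$, infinitely differentiable on $[0,1)$, and satisfies $|f-1|\le\varepsilon$, with the following property. For every $n$ and all $\alpha_1,\dots,\alpha_n>0$ with integer sum $A$,*
$$\text{uniform pricing is optimal}\iff n\le\kappa(A).$$

Theorem 2 will follow by choosing $\kappa$ suitably.

### 4.2 A local condition for optimality

For a nearly uniform distribution, (4) says roughly that $npe'(p)/e(p)<-(A+1)$. The next proposition gives a matching sufficient condition. It restricts the slope of $e$ only in a window around the price.

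**Proposition 3.** *Fix $A>0$, numbers $0<a<p_A<b<1$, and $\gamma\in(0,1]$. There is $\eta>0$, depending only on $(A,a,b,\gamma)$, with the following property. Suppose that $F$ has support $[0,1]$, that $n\ge1$, and that*

- (a) *$\frac12\le e\le1$ on $(0,1)$, $e(a)=1$, and $e\ge1-\eta$ on $[a,1)$;*
- (b) *for $x\in[a,b]$, we have $e(x)^n\ge1-\eta$ and $n\,xe'(x)/e(x)\ge-(1-\gamma)(A+1)$.*

*Then (3) has a solution in $[a,b]$. For every such solution $p$ and all $\alpha_1,\dots,\alpha_n>0$ with sum $A$, no mechanism earns more than uniform pricing at $p$.*

*Proof sketch.* We first change coordinates so that $F$ becomes linear below $a$. Because $e\le1$, relative values weakly rise along rays in the new coordinates. We can therefore integrate the incentive constraints along each ray.

Condition (b) gives the right signs near $p$. Further above $p$, a mechanism loses a fixed multiple of its inefficiency $\ell$.

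An error remains, because (3) holds only on average over rays. This error compares the buyer's utility on different rays. Utility can differ across rays only when the mechanism allocates items other than the favorite, and (2) counts such allocations as inefficiency. The error is therefore $O(\eta)$ times the inefficiency, and the loss dominates it. The full proof is in Appendix 7.2. ∎

### 4.3 The construction

*Proof of Theorem 3.* We specify the elasticity as a function of the quantile $s=F(x)$. By (3), this lets us place each dip at the right price regardless of the other dips.

**Step 1: windows.** For $A\in\mathbb N$, choose
$$0<a_A<p_A<b_A<a_{A+1},$$
with $a_2\ge0.55$. This is possible because $p_1=1/2$ and $p_2=1/\sqrt3$. If $\kappa(A)=\infty$, set $\gamma_A=1$. Otherwise set
$$\gamma_A=\frac1{2\kappa(A)+1},\qquad\sigma_A=\frac{A+1}{\kappa(A)+\frac12},$$
so that
$$\kappa(A)\sigma_A=(1-\gamma_A)(A+1),\qquad(\kappa(A)+1)\sigma_A>A+1.\tag{5}$$

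Choose positive numbers $\eta_A$ decreasing to $0$, each at most the constant of Proposition 3 for $(A,a_A,b_A,\gamma_A)$. Take them small enough that
$$a_A^{1-\eta_A}<p_A,\qquad b_A^{1-\eta_A}<a_{A+1},\qquad\eta_1\le\min\{\varepsilon,\tfrac1{10}\},\qquad a_1^{-\eta_1}\le1+\varepsilon.$$

**Step 2: dips.** Fix a smooth, compactly supported $\beta:\mathbb R\to[0,2]$ with $\beta(0)=\beta'(0)=1$ and $|\beta'|\le1$. A mollification of $(2-|t-1|)_+$ will do.

If $\kappa(A)=\infty$, let $D_A=0$. Otherwise take $s_A$ slightly above $p_A$ and put
$$d_A=1-\theta_A(s_A)>0,\qquad D_A(s)=d_A\,\beta\Big(\frac{\sigma_A}{d_A}\ln\frac s{s_A}\Big).$$
As $s_A\downarrow p_A$, we have $d_A\to0$, and the support of $D_A$ shrinks to $p_A$. Choose $s_A$ so that this support lies in $(a_A^{1-\eta_A},b_A)$ and $1-2d_A\ge(1-\eta_A)^{1/\kappa(A)}$.

The supports of the dips are disjoint. Define
$$\varphi=1-\sum_AD_A,\qquad Q(s)=\exp\Big(-\int_s^1\frac{dt}{t\varphi(t)}\Big),\qquad F=Q^{-1}.$$
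Since $1-\eta_1\le\varphi\le1$, this defines a CDF on $[0,1]$. At $s=F(x)$ it satisfies
$$e(x)=\varphi(s),\qquad\frac{xe'(x)}{e(x)}=s\varphi'(s).$$
On the support of $D_A$ we have $|s\varphi'(s)|\le\sigma_A$. At the point $s_A$,
$$\varphi(s_A)=\theta_A(s_A),\qquad s_A\varphi'(s_A)=-\sigma_A.\tag{6}$$

**Step 3: the density.** From $F(x)=\exp(-\int_x^1e(t)\,dt/t)$ and $e\le1$, we get $F(x)\ge x$. Thus values $x\ge a_A$ meet only dips with index at least $A$. Consequently,
$$e(x)\ge1-\eta_A,\qquad x\le F(x)\le x^{1-\eta_A}\qquad(a_A\le x<1).$$
It follows that $F([a_A,b_A])$ contains the support of $D_A$ and meets no other dip, and that $e(a_A)=1$.

We also have $e=1$ on $(0,a_1]$. Hence $f=eF/x$ is constant near $0$ and satisfies
$$1-\eta_1\le f\le a_1^{-\eta_1}.$$
It is smooth on $[0,1)$, because the dips accumulate only at $1$. It tends to $1$ at $x=1$, because $\eta_A\to0$.

**Step 4: optimality.** Let $n\le\kappa(A)$. Step 3 gives condition (a) of Proposition 3. If $\kappa(A)=\infty$, then $e=1$ on $[a_A,b_A]$, so (b) holds. If $\kappa(A)<\infty$, then (b) follows from the choice of $d_A$ and from (5). So uniform pricing is optimal.

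Now let $n>\kappa(A)$. By (6), the price $p=Q(s_A)\in[a_A,b_A]$ solves (3). Proposition 3, applied to one item of weight $A$, shows that $p$ is a best price. By (5) and (6),
$$n\frac{pe'(p)}{e(p)}+Ae(p)+1\le-(\kappa(A)+1)\sigma_A+A+1<0.$$
Proposition 1 gives a mechanism that earns strictly more than this best price. ∎

*Proof of Theorem 2.* Take $\kappa(n)=\infty$ for $n\in S\cup\{1\}$, and $\kappa(n)=n-1$ otherwise. Since $n$ i.i.d. items have $A=n$, Theorem 3 gives the required equivalence.

For this choice, every dip has $\sigma_n=(n+1)/(n-\frac12)\le2$. Therefore $xf'(x)/f(x)=s\varphi'(s)+\varphi(s)-1$ is at most $2.1$ in absolute value, and it vanishes when $s\le0.55$. So $f$ is Lipschitz. The derivative of $x-(1-F)/f$ is
$$2+\frac{1-s}{s\varphi(s)}\cdot\frac{xf'(x)}{f(x)}\ \ge\ 2-\frac{0.45\times2.1}{0.55\times0.9}\ >\ 0,$$
so $F$ is regular. ∎

## 5 Implications for Automated Mechanism Design

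Automated mechanism design suggests general results by solving small instances. Theorem 2 shows how much rests on the proof that follows.

With $S=\{2,\dots,N\}$, an exact solver finds uniform pricing optimal for every $n\le N$, although it fails for every larger $n$. With $S=\{N+1,N+2,\dots\}$, the pattern is reversed. Neither regularity nor uniform closeness of the density to $1$ rules out these cases. The extrapolations of HKN are valid because of the specific structure of their two families.

## 6 Conclusion

In the model of HKN with a continuously differentiable density, scale monotonicity is necessary for universality above $p_0$. It is necessary everywhere if truncations are included. Without it, the numbers of i.i.d. items for which uniform pricing is optimal can form any subset of $\{2,3,\dots\}$.

These results concern exact optimality. The improving lotteries in our examples gain little revenue, and we make no claim about worst-case approximation ratios. We also leave open the exact condition that universality imposes below $p_0$.

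## 7 Appendix

### 7.1 Omitted proofs in Section 3

We first bound the payments of low types.

**Lemma 2.** *Let $a\in(\underline v,\overline v)$ satisfy $e(x)\le e(a)$ for all $x\in(\underline v,a]$. Then every mechanism satisfies*
$$\mathbb E[\pi;\,M\le a]\le ag(a)\,\mathbb E[u\mid M=a].$$

*Proof.* By (1), $xf_j(x)\le af_j(a)$ for $x\le a$. Lemma 1 and $u\ge0$ give
$$\int_{\underline v}^aq_j(x)\,x_jf_j(x_j)\,dx_j\le af_j(a)\,u(a,x_{-j}).$$
Integrate over $x_{-j}\in[\underline v,a]^{n-1}$ against its density, and sum over $j$. The claim follows from $\pi\le q\cdot x$ and $f_j(a)F(a)^{A-\alpha_j}=(\alpha_j/A)g(a)$. ∎

*Proof of Proposition 2.* Let $p_-<p_+$ be interior best prices, with common revenue $R$. Offer either item with probability $\frac12$ at price $p_-/2$, and either item for sure at price $(p_-+p_+)/2$. This menu implements the average of the two uniform pricings, so it earns $R$.

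Add a lottery that delivers each item with probability $(1+\delta)/4$ at price $p_-/2$. Write $m=\max(x)$ and $d=|x_1-x_2|$. Up to null sets, payments change for only two groups of types.

- Types with $m<p_-<(1+\delta)(m-d/2)$ start buying. Each pays $p_-/2$ more.
- Types with $m>p_+$ and $(1-\delta)m+(1+\delta)d/2<p_+$ give up the sure item. Each pays $p_+/2$ less.

In the half-plane $d\ge0$, these regions are triangles of areas $\delta^2p_-^2/(1+\delta)^2$ and $\delta^2p_+^2/(1-\delta^2)$. Each occurs twice in the type space. With $h$ the joint density, revenue changes by
$$\delta^2\big(p_-^3h(p_-,p_-)-p_+^3h(p_+,p_+)\big)+o(\delta^2).$$
At an interior best price, (1) and (3) give $p^3h(p,p)=\alpha_1\alpha_2R\,e(p)/A$. Since $\theta_A$ is strictly decreasing, (3) also gives $e(p_-)>e(p_+)$. The change is therefore positive for small $\delta$. ∎

*Proof of Theorem 1.* We use the following fact twice: *if $e$ is bounded near $\underline v$, then $\underline v=0$.* Otherwise $(\ln F)'=e/x$ would be bounded near $\underline v$, contradicting $F(\underline v)=0$.

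*Part 1.* First, $\underline v$ is never a best price. This is clear if $\underline v=0$. If $\underline v>0$, take two items of weight $A/2$ and price them at $\underline v$ and $(\underline v+\overline v)/2$. Almost every type buys, and a positive mass of types pays the higher price. Revenue exceeds $R_A(\underline v)=\underline v$, so universality prevents $\underline v$ from being a best price.

By Proposition 2, each $A$ therefore has a unique best price $p(A)$, and it is interior. By the maximum theorem, $p(\cdot)$ is continuous. For every $x<\overline v$ in the support, $p(A)\ge R_A(x)\to x$ as $A\to\infty$. Hence $p(\cdot)$ takes every value in $(p_0,\overline v)$.

Apply Proposition 1 at $p=p(A)$ with $\alpha_j=A/n$. Universality gives
$$n\frac{pe'(p)}{e(p)}+Ae(p)+1\ge0\quad\text{for every }n.$$
Thus $e'(p)\ge0$, and $e$ is non-decreasing on $(p_0,\overline v)$.

Finally, suppose that $\underline v>0$. From $\underline v\le R_A(p(A))\le\overline v\,(1-F(p(A))^A)$ we get
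$$F(p(A))\le(1-\underline v/\overline v)^{1/A}\to0\quad\text{as }A\to0.$$
Then $p_0=\underline v$, so $e$ is bounded near $\underline v$. This contradicts the fact above.

*Part 2.* The hypothesis bounds $e$ near $\underline v$, so $\underline v=0$. Let $p$ be a best price. It is interior and at least $p_0$. By continuity, $e(x)\le e(m)$ whenever $x\le m$ and $m\ge p$.

Above $p$ we use the path argument of Haghpanah and Hartline. Draw $i$ with probability $\alpha_i/A$ and set $\rho_i=1$. Draw the other $\rho_j\in(0,1)$ independently with CDFs $r^{\alpha_j}$. The point with coordinates $x_j(m)=F^{-1}(\rho_jF(m))$ then has the conditional law of $x$ given $M=m$. For $m\ge p$,
$$mx_j'(m)=x_j(m)\,\frac{e(m)}{e(x_j(m))}\ge x_j(m).$$
Put $V(m)=\mathbb E[u\mid M=m]$ and $L(m)=\mathbb E[\ell\mid M=m]$. Lemma 1 yields
$$V(m)\ge V(p)+m-p-\int_p^m\frac{L(t)}t\,dt.$$
Since $\pi=M-\ell-u$, Fubini's theorem gives
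$$\mathbb E[p-\pi;\,M>p]\ge\bar G(p)V(p)+\int_p^{\overline v}\Big(g(m)-\frac{\bar G(m)}m\Big)L(m)\,dm.$$
The integral is nonnegative, because $mg(m)=Ae(m)G(m)$ is increasing above $p$ and equals $\bar G(p)$ at $p$. By Lemma 2 and (3), $\mathbb E[\pi;\,M\le p]\le\bar G(p)V(p)$. Together these give $\mathbb E\pi\le p\bar G(p)$. ∎

### 7.2 Proof of Proposition 3

The positive constants $c_1,c_2,c_3$ and the constants implicit in $O(\eta)$ depend only on $(A,a,b,\gamma)$. They do not depend on $n$, $\alpha$, $F$ or the mechanism. We take $\eta$ sufficiently small and write
$$\Lambda=a^{-A\eta}=1+O(\eta),\qquad b'=\frac{p_A+b}2.$$

**The price.** Condition (a) gives $m\le F(m)\le a^{-\eta}m$ on $[a,1]$. Hence, uniformly on $[a,1)$,
$$G(m)=m^A+O(\eta),\qquad mg(m)-\bar G(m)=(A+1)m^A-1+O(\eta).\tag{7}$$
So (3) has a solution in $[a,b]$, and every such solution is $p_A+O(\eta)$. Fix one and call it $p$. We may assume that $p>a$ and $b'-p\ge(b'-p_A)/2$.

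**New coordinates.** Define
$$\tau(y)=\begin{cases}F^{-1}\big(yF(a)/a\big),&0\le y\le a,\\ y,&a\le y\le1.\end{cases}$$
The CDF $\hat F=F\circ\tau$ has elasticity $\hat e$ equal to $1$ on $(0,a]$ and to $e$ on $[a,1)$. This elasticity is continuously differentiable, because $e$ attains its maximum value $1$ at $a$. Moreover, $y\le\hat F(y)\le a^{-\eta}y$ on $[0,1]$.

Below $a$ we have $y\tau'(y)=\tau(y)/e(\tau(y))$, and $e\le1$ gives $F(x)/F(a)\ge x/a$. Hence, for all $y\in(0,1)$,
$$\tau(y)\le y,\qquad\tau(y)\le y\tau'(y),\qquad\tau'(y)\le2.\tag{8}$$

For a measurable $\lambda:(0,1]\to[1-\eta,1]$, define a law $P[\lambda]$ on vectors $\rho$ as follows. Draw $i$ with probability $\alpha_i/A$ and set $\rho_i=1$. Draw the other $\rho_j$ independently with CDFs
$$r\mapsto\exp\Big(-\alpha_j\int_r^1\lambda(t)\frac{dt}t\Big).$$
We use three choices of $\lambda$:

- $P^+$ corresponds to $\lambda=1$.
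- $P^-$ corresponds to $\lambda^-$, which equals $1$ on $(0,a)$ and $1-\eta$ on $[a,1]$.
- $P_m$, for $m\in[a,1)$, corresponds to $\lambda_m(t)=\hat e(mt)$.

The corresponding expectations are $\mathbb E^+$, $\mathbb E^-$ and $\mathbb E_m$. Put $x_j(m,\rho)=\tau(m\rho_j)$. Under $P_m$, the point $x(m,\rho)$ has the conditional law of the type given $M=m$.

**Lemma 3.** *Let $m\in[a,1)$, and let $\psi(\rho)$ be Lipschitz and non-decreasing. Then:*

1. $\mathbb E^-\psi\le\mathbb E_m\psi\le\mathbb E^+\psi$.
2. *$dP^-/dP_m\le\Lambda$. If $m\le b$, then also $dP_m/dP^+\ge1-\eta$.*
3. $\mathbb E^+\psi-\mathbb E^-\psi\le\eta\Lambda\,\mathbb E^+\sum_{j\ne i}(1-\rho_j)\,\partial_j\psi$.

*Proof.* Condition on $i$. Since $\lambda^-\le\lambda_m\le1$, the marginals are stochastically ordered. This proves part 1.

The density of $\rho_j$ under $P[\lambda]$, divided by its density under $P[\tilde\lambda]$, is
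$$\frac{\lambda(r)}{\tilde\lambda(r)}\exp\Big(\alpha_j\int_r^1(\tilde\lambda-\lambda)\frac{dt}t\Big).$$
For any two of our profiles with $\lambda\le\tilde\lambda$, the exponential lies in $[1,a^{-\eta\alpha_j}]$. Multiplying over $j\ne i$ gives the first bound in part 2. The second follows because, for $m\le b$, condition (b) gives $\lambda_m\ge(1-\eta)^{1/n}$.

For part 3, the marginal CDFs under $P^+$ and $P^-$ are
$$H_j^+(r)=r^{\alpha_j},\qquad H_j^-(r)=r^{\alpha_j}\max(r,a)^{-\eta\alpha_j}.$$
Using $\exp(t)-1\le t\exp(t)$ and $\ln(1/r)\le(1-r)/r$, we obtain
$$0\le H_j^-(r)-H_j^+(r)\le\eta\,a^{-\eta\alpha_j}(1-r)\,(H_j^+)'(r).$$
Replace the marginals $H_j^+$ by $H_j^-$ one at a time. Replacing the $j$th lowers the expectation of $\psi$ by
$$\int_0^1\partial_j\psi\,(H_j^--H_j^+)\,d\rho_j,$$
averaged over the remaining coordinates. Their joint density relative to $P^+$ is at most $\prod_{l\ne i,j}a^{-\eta\alpha_l}$. Since $\partial_j\psi\ge0$, this step lowers the expectation by at most $\eta\Lambda\,\mathbb E^+[(1-\rho_j)\partial_j\psi]$. Summing over $j$ proves part 3. ∎

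**The density along a path.** With respect to $dm\otimes P^+$, the pair $(M,\rho)$ has density
$$k(m,\rho)=g(m)\frac{dP_m}{dP^+}(\rho)=\frac Am\prod_{j=1}^n\hat e(m\rho_j)\Big(\frac{\hat F(m\rho_j)}{\rho_j}\Big)^{\alpha_j}\qquad(a\le m<1).$$
From now on we suppress $\rho$, and primes on path functions denote derivatives in $m$.

For $m\in[a,b]$, the first part of (b) gives $k(m)=Am^{A-1}+O(\eta)$, uniformly in $\rho$. With $y_j=m\rho_j$, the second part gives
$$(mk)'+k=k\Big[1+\sum_j\Big(\frac{y_j\hat e'(y_j)}{\hat e(y_j)}+\alpha_j\hat e(y_j)\Big)\Big]\ge k\big[\gamma(A+1)-A\eta\big]\ge c_1.\tag{9}$$

For $m\in[p,b]$, define
$$\Phi(m)=pk(p)-\int_p^mk(t)\,dt.$$
By (7), $(A+1)p^A=1+O(\eta)$, so $\Phi(m)=1-m^A+O(\eta)$. The function $mk-\Phi$ vanishes at $p$, and its derivative is the left side of (9). Therefore
$$\Phi(m)>0,\qquad k(m)-\frac{\Phi(m)}m\ge c_1(m-p)\qquad(p\le m\le b).\tag{10}$$

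**Incentives along a path.** Fix a mechanism, and let $\Delta=p\bar G(p)-\mathbb E\pi$. We must show that $\Delta\ge0$. Along the path $x(m,\rho)$, write
$$U(m)=u(x(m,\rho)),\qquad\ell(m)=\ell(x(m,\rho)),\qquad w(m)=U(m)-m+p.$$
By (8), $mx_j'\ge x_j$. Lemma 1 therefore gives $mU'\ge q\cdot x$ almost everywhere. Thus
$$\pi\le mU'-U,\qquad w'\ge-\frac\ell m,\qquad p-\pi=\ell+w.\tag{11}$$
For fixed $m$, the function $w(m)$ is Lipschitz and non-decreasing in $\rho$.

Fix $z\in[b',b]$. We treat the ranges $M\le p$, $p<M\le z$ and $M>z$ in turn.

**Types below $p$.** Lemma 2 gives $\mathbb E[\pi;\,M\le a]\le\mathbb E^+[ak(a)U(a)]$. On $[a,p]$, we use (11) and integrate by parts:
$$\int_a^p\pi k\,dm\le\big[mkU\big]_a^p-\int_a^pU\big((mk)'+k\big)\,dm\le\big[mkU\big]_a^p.$$
The last step uses (9) and $U\ge0$. Since $U(p)=w(p)$ and $pk(p)=\Phi(p)$, we conclude that
$$\Delta\ge\mathbb E^+\Big[\int_p^1(\ell+w)k\,dm-\Phi(p)w(p)\Big].\tag{12}$$

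**Types between $p$ and $z$.** We have $k=-\Phi'$. Integration by parts, (10) and (11) give
$$\begin{aligned}\int_p^z(\ell+w)k\,dm-\Phi(p)w(p)&=\int_p^z(\ell k+\Phi w')\,dm-\Phi(z)w(z)\\&\ge c_1\int_p^z(m-p)\,\ell\,dm-\Phi(z)w(z).\end{aligned}\tag{13}$$
By the definition of $k$, equation (3), and part 1 of Lemma 3,
$$\begin{aligned}\mathbb E^+[\Phi(z)w(z)]&=pg(p)\,\mathbb E_pw(z)-\int_p^zg(m)\,\mathbb E_mw(z)\,dm\\&\le\bar G(p)\,\mathbb E^+w(z)-\big(\bar G(p)-\bar G(z)\big)\,\mathbb E^-w(z).\end{aligned}\tag{14}$$

**Types above $z$.** For $m\ge z$, (11) and parts 1 and 2 of Lemma 3 give
$$\mathbb E_mw(m)\ge\mathbb E^-w(m)\ge\mathbb E^-w(z)-\Lambda\int_z^m\frac{\mathbb E_t\ell(t)}t\,dt.$$
Integrating against $g$ yields
$$\mathbb E^+\int_z^1(\ell+w)k\,dm\ge\bar G(z)\,\mathbb E^-w(z)+\int_z^1\Big(g(m)-\frac{\Lambda\bar G(m)}m\Big)\mathbb E_m\ell(m)\,dm.\tag{15}$$
By (7), the factor in parentheses is at least $c_2$ on $[b',1)$. For $m\le b$, Lemma 3 also gives $\mathbb E_m\ell(m)\ge(1-\eta)\,\mathbb E^+\ell(m)$.

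**Completing the proof.** Insert (13)–(15) into (12), and discard the nonnegative contributions of $\ell$ outside $[b',b]$. For a constant $c_3>0$ that does not depend on $z$,
$$\Delta\ge c_3\int_{b'}^b\mathbb E^+\ell(m)\,dm-\bar G(p)\big(\mathbb E^+w(z)-\mathbb E^-w(z)\big).\tag{16}$$

It remains to bound the last term. By Lemma 1, $\partial_jw(z)=z\tau'(z\rho_j)q_j$ almost everywhere. Using (8) and then (2),
$$\sum_{j\ne i}(1-\rho_j)\,\partial_jw(z)\le2\sum_jq_j(z-z\rho_j)\le2\sum_jq_j(z-x_j)\le2\ell(z).$$
Part 3 of Lemma 3 now gives
$$\mathbb E^+w(z)-\mathbb E^-w(z)\le2\eta\Lambda\,\mathbb E^+\ell(z).$$
Substitute this into (16) and average over $z\in[b',b]$:
$$\Delta\ge\Big(c_3-\frac{2\eta\Lambda}{b-b'}\Big)\int_{b'}^b\mathbb E^+\ell(m)\,dm.$$
The right side is nonnegative for sufficiently small $\eta$. ∎

## References

Armstrong, M. (1996). Multiproduct nonlinear pricing. *Econometrica*, 64, 51–75.

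Daskalakis, C., Deckelbaum, A., & Tzamos, C. (2017). Strong duality for a multiple-good monopolist. *Econometrica*, 85, 735–767.

Haghpanah, N., & Hartline, J. (2014). Multi-dimensional virtual values and second-degree price discrimination. arXiv:1404.1341.

Haghpanah, N., & Hartline, J. (2021). When is pure bundling optimal? *Review of Economic Studies*, 88, 1127–1156.

Hashimoto, K., Kuwahara, K., & Nonaka, R. (2025). Selling multiple items to a unit-demand buyer via automated mechanism design. arXiv:2502.10086.

Kash, I., & Frongillo, R. (2016). Optimal auctions with restricted allocations. *Proceedings of the ACM Conference on Economics and Computation*.

Lahr, P., Niemeyer, A., & Pycia, M. (2026). Complex menus in discriminatory pricing. arXiv:2611.07128.

McAfee, R. P., & McMillan, J. (1988). Multidimensional incentive compatibility and mechanism design. *Journal of Economic Theory*, 46, 335–354.

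Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6, 58–73.

Pavlov, G. (2011a). Optimal mechanism for selling two goods. *The B.E. Journal of Theoretical Economics*, 11(1), Article 3.

Pavlov, G. (2011b). A property of solutions to linear monopoly problems. *The B.E. Journal of Theoretical Economics*, 11(1), Article 4.

Rochet, J.-C. (1985). The taxation principle and multi-time Hamilton–Jacobi equations. *Journal of Mathematical Economics*, 14, 113–128.

Thanassoulis, J. (2004). Haggling over substitutes. *Journal of Economic Theory*, 117, 217–245.

Tokarski, F. (2026). Targeting without transfers. arXiv:2602.00487.
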